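# Active Depth Estimation under Image Constraints: Asymptotically Optimal Accuracy and its Applications

Claude

*Autonomous unpublished manuscript*

**Abstract.** A camera has to move to perceive depth, but a visual task restricts how it may move. This paper determines how accurately any number of static points can be reconstructed while their projections approach a fixed semialgebraic target set with tolerance $\varepsilon_0t^{-a}$, $0<a<1/2$. The camera motion is known exactly, the image noise is white and Gaussian, and the points are visible from the whole workspace. The benchmark is the Cramér–Rao bound of the best motion planned with full knowledge of the scene. We prove that this bound is asymptotically the local minimax risk, including its constant, at every scene whose target is reachable in the interior of the workspace. A strategy that knows the horizon but not the scene attains it, exceeding the tolerance for a polylogarithmic expected time. For visual servoing with one or two points, the optimal mean squared error is of order $1/T$. With a unique nonsingular goal pose it is of order $1/T^{1-2a}$, with a constant given by a $3\times3$ convex program.

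## I. INTRODUCTION

Structure-from-Motion (SfM) with known camera velocities supplies the depths that a vision-based controller needs. The same velocities must also carry out the controller's task, so estimation and control compete for one input. Existing methods are passive or active, according to whether they take part in choosing that input.

Passive methods include triangulation [1] and incremental filters, which converge under persistent excitation [2]. More recent observers need excitation only on a finite interval [3], [4]. With noisy images, however, a finite interval carries only a finite amount of information.

Active methods select informative motions [5], [6]. In [7], excitation is increased during a servoing transient by means of a large projection operator, and [8] adds an observability term to a regulation cost. Rodrigues, Miraldo, Dimarogonas and Aguiar [9] steer one feature along a prescribed image path while keeping the excitation at its maximum. They identify the conflict with visual servoing as a motivation and leave multiple points as future work. To our knowledge, none of these works determines the best accuracy that a visual task permits.

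In this paper we determine it, under the assumptions of Sec. II: known motion, white Gaussian image noise, visible points, and a fixed reachable target approached with tolerance $\varepsilon_0t^{-a}$, $0<a<1/2$. Let $\Gamma_T$ be the Cramér–Rao bound of the best motion that respects the tolerance, designed with knowledge of the scene.

- No controller and estimator that keep the tolerance beat $\Gamma_T$ in the local asymptotic minimax sense (Theorem 1).
- A strategy that knows neither the scene nor the horizon is within a constant factor of $\Gamma_T$, uniformly over scenes, up to a chosen failure probability (Theorem 2). Given the horizon, the factor tends to one at each scene (Theorem 3). Both strategies may exceed the tolerance for a polylogarithmic time.
- For a single desired image, the tolerance does not affect the rate when there are at most two points. With a unique nonsingular goal pose, the decay exponents of the tolerance and of the root mean squared reconstruction error add up to $1/2$ (Theorem 4).

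The difficulty is that the admissible poses depend on the unknown depths. In the last case above with $a>1/4$, even the optimal depth error is much larger than the tolerance. We show that the image can nevertheless be predicted accurately at every pose that remains admissible.

Several ideas come from other fields. The conflict between regulation and identification is studied in [10]–[12]. Our strategy adapts phased elimination from linear bandits [13, Ch. 22], which rests on the Kiefer–Wolfowitz theorem [14]. Its last stage uses a locally optimal design [15] computed from a pilot estimate. The lower bound uses the van Trees inequality [16].

Section II gives the model, Sec. III the lower bound, and Sec. IV the strategy. Section V treats visual servoing, and Sec. VI concludes.

## II. PRELIMINARIES

### A. Notation

We write $|\cdot|$ for the Euclidean norm, $\preceq$ for the order on symmetric matrices, and $\mathrm{Id}$ for the identity. The positive constants $c,C$ may change from line to line and depend only on the fixed data below. The constants $c_p,C_p$ may also depend on the scene $p$. The symbols $\asymp$ and $\asymp_p$ denote two-sided bounds with such constants.

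### B. Background

The camera pose $g=(R,\mathbf c)$ obeys
$$\dot{\mathbf c}=R\mathbf v,\qquad \dot R=R[\mathbf w]_\times,\qquad |\mathbf v|\le v_{\max},\quad |\mathbf w|\le w_{\max},$$
and is known exactly. A *scene* is a vector $p=(p_1,\dots,p_n)\in\mathbb R^{3n}$ of static points. The depth $Z_i$ and the projection $s_i\in\mathbb R^2$ are defined by $R^\top(p_i-\mathbf c)=Z_i\,(s_i,1)$. With $s=(s_1,\dots,s_n)$, the camera measures
$$d\mathbf y=s(g(t),p)\,dt+\nu\,dB,$$
where $\nu>0$ and $B$ is a standard Brownian motion in $\mathbb R^{2n}$. A *strategy* chooses the velocities and an estimate of $p$ causally from $\mathbf y$, possibly with independent randomization. The error in any depth is at most the error in $p$.

**Assumption 1.** The camera moves in a known compact connected semialgebraic set $W\subset SE(3)$. The points lie in a known bounded open convex set $P$. Every point of $\overline P$ is visible, with positive depth, from every pose in $W$.

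All scenes and estimates below lie in a fixed compact neighborhood of $\overline P^{\,n}$ on which the depths stay positive.

The task is a nonempty closed semialgebraic set $\mathcal D\subset\mathbb R^{2n}$. It can be one desired image, a product of windows or curves, or a condition on only some of the features. Define
$$e(g,p)=\operatorname{dist}(s(g,p),\mathcal D),\qquad S_p(r)=\{g\in W:e(g,p)\le r\}.$$
The elements of $S_p(0)$ are the *goal poses*. Fix a nonempty compact set $W_0$ in the interior of $W$, and let $\mathcal P(r)$ be the set of $p\in P^n$ for which $S_p(r)$ meets $W_0$. The tolerance and the *violation time* are
$$\varepsilon(t)=\varepsilon_0t^{-a},\qquad \Delta_T=\operatorname{meas}\{t\le T:e(g(t),p)>\varepsilon(t)\},$$
where $\varepsilon_0>0$ and $0<a<1/2$. Set $\gamma=(1-2a)/4$.

The Jacobian $J=\partial s/\partial p$ is block diagonal, with blocks $J_i=Z_i^{-1}[\mathrm{Id}_2,-s_i]R^\top$. Let $F=J^\top J$. If primes denote values for a second scene $p'$ at the same pose, direct computation gives
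$$s_i'-s_i=\frac{Z_i}{Z_i'}J_i(p_i'-p_i),\qquad J_i'=\frac{Z_i}{Z_i'}J_i+\frac1{Z_i'}[0,\,s_i-s_i']R^\top. \tag{1}$$
By the second identity, if $|p'-p|\le\eta\le1$ and $|s'-s|\le\eta r$, then
$$F(g,p')\preceq(1+C\eta)F(g,p)+C\eta r^2\,\mathrm{Id}. \tag{2}$$

Let $d_i(g)$ be the unit vector from $\mathbf c$ to $p_i$. It spans the kernel of $J_i$, and
$$|J_iu|\asymp|d_i\times u|,\qquad F_i(g,p)+F_i(g',p)\succeq c\,|d_i(g)\times d_i(g')|^2\,\mathrm{Id}. \tag{3}$$
The second bound holds because $2\,\mathrm{Id}-dd^\top-d'd'^\top$ has least eigenvalue $1-|d^\top d'|$.

A *design* is a probability measure $\mu$ on $W$, and its information is $I(\mu,p)=\int F(g,p)\,d\mu$. A *plan* for the tolerance $\varepsilon$ is a measurable family of designs $\mu_t$ on $S_p(\varepsilon(t))$, and its information is $\int I(\mu_t,p)\,dt$. Let $\mathcal I_T$ be the convex set of information matrices of plans on $[0,T]$. Our benchmark is
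$$\Gamma_T(p)=\nu^2\inf_{I\in\mathcal I_T}\operatorname{tr}I^{-1}.$$
A plan may use the true scene and ignores the speed limits.

## III. LIMITS OF ANY ESTIMATOR

This section shows that $\Gamma_T$ also limits biased estimators combined with feedback. A design is *D-optimal* if it maximizes the determinant of its information.

**Lemma 1.** Let $r>0$ and $p\in\mathcal P(r/2)$, and let $A$ be compact with $S_p(r)\subset A\subset W$. For any scene $p'$, the information $Q$ of a D-optimal design on $A$ for $p'$ satisfies
$$F(g,p')\preceq3nQ\quad(g\in A),\qquad Q\succeq c\min(r,1)^2\,\mathrm{Id}.$$

*Proof.* Take a pose in $W_0\cap S_p(r/2)$. Its translations by $c\min(r,1)$ along the three axes lie in $S_p(r)$. The ray to each point makes an angle of at least $\pi/4$ with one of the axes. By (3), the uniform design on these four poses has information at least $c\min(r,1)^2\mathrm{Id}$. In particular, $Q$ is invertible.

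Differentiating $\log\det((1-x)Q+xF(g,p'))$ at $x=0$ gives $\operatorname{tr}(Q^{-1}F(g,p'))\le3n$, as in [14]. This proves the first bound. Averaging it over the four poses proves the second. ∎

Let $Q_p(r)$ be the D-optimal information on $S_p(r)$ for $p$, and put
$$V_T=\int_0^TQ_p(\varepsilon(t))\,dt\in\mathcal I_T.$$
For $T\ge1$ and $p\in\mathcal P(\varepsilon(T)/2)$, Lemma 1 gives
$$I\preceq3nV_T\ \ (I\in\mathcal I_T),\qquad \Gamma_T\asymp1/\lambda_{\min}(V_T),\qquad V_T\succeq cT^{1-2a}\,\mathrm{Id}. \tag{4}$$
Note that $\int_0^T\varepsilon^2dt\asymp T^{1-2a}$.

An estimator can be exact at one scene by guessing it. We therefore measure the risk on the shrinking neighborhood
$$U_T=\{p+V_T^{-1/2}\theta:\ \theta\in[-\log T,\log T]^{3n}\}.$$

**Theorem 1.** Under Assumption 1, let $p\in\mathcal P(0)$. Consider strategies, which may depend on $p$ and $T$, such that $\sup_{p'\in U_T}\mathbb E_{p'}\Delta_T=o(T^{1-2a})$. Their estimates at time $T$ satisfy
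$$\sup_{p'\in U_T}\mathbb E_{p'}|\hat p-p'|^2\ge(1-o(1))\,\Gamma_T(p)\qquad(T\to\infty).$$

The proof uses two lemmas.

**Lemma 2.** For $p\in\mathcal P(0)$ there is a rational $q\in[0,1]$ such that, for large $T$, $\Gamma_T\asymp_pT^{2aq-1}$ and
$$F(g,p)\preceq C_p\max\{1,e(g,p)/\varepsilon(T)\}^2\,V_T/T\qquad(g\in W). \tag{5}$$

*Proof.* Fix a goal pose $g^*\in W_0$. Put $u_i=d_i(g^*)$, $\Pi_i=\mathrm{Id}-u_iu_i^\top$ and
$$b_i(r)=\max_{g\in S_p(r)}|d_i(g)\times u_i|.$$
This function is semialgebraic, bounded and nondecreasing. The translations in Lemma 1 give $b_i(r)\ge cr$ for small $r$. Its Puiseux expansion [17] therefore gives $b_i(r)\asymp_p\min(r,1)^{q_i}$ for a rational $q_i\in[0,1]$.

For $g\in S_p(r)$ we have $|d_i(g)\times x|\le|\Pi_ix|+b_i(r)|u_i^\top x|$. At a maximizing pose we also have $b_i(r)|u_i^\top x|\le|d_i(g)\times x|+|\Pi_ix|$, and $|\Pi_ix|=|d_i(g^*)\times x|$. By (3) and Lemma 1, the $i$th block of $Q_p(r)$ is thus comparable to $\Pi_i+b_i(r)^2u_iu_i^\top$.

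Since $2aq_i<1$, integration gives $V_T\asymp_pTQ_p(\varepsilon(T))$. The rate follows from (4), with $q=\max_iq_i$. Since $q_i\le1$, we have $Q_p(r)\preceq C_p(r/\varepsilon(T))^2Q_p(\varepsilon(T))$ for $r\ge\varepsilon(T)$. Lemma 1 then gives (5). ∎

By (1), (4) and (5), for large $T$, all $p'\in U_T$ and all $g\in W$,
$$|p'-p|\le T^{-\gamma},\qquad |s(g,p')-s(g,p)|\le T^{-\gamma}\max\{\varepsilon(T),e(g,p)\}. \tag{6}$$
Thus every scene in $U_T$ reaches the target up to a vanishing fraction of the final tolerance. In particular, $U_T\subset\mathcal P(\varepsilon(T)/4)$.

**Lemma 3.** Let $p\in\mathcal P(0)$ and $0<\eta_T\to0$.

1. The information $I$ of any plan for $(1+\eta_T)\varepsilon$ on $[0,T]$ satisfies $\nu^2\operatorname{tr}(I+\eta_TV_T)^{-1}\ge(1-o(1))\Gamma_T$.
2. For large $T$, some plan for $(1-\eta_T)\varepsilon$ on $[\eta_TT,(1-\eta_T)T]$ has information $I\succ\eta_TV_T$ with $\nu^2\operatorname{tr}(I-\eta_TV_T)^{-1}\le(1+o(1))\Gamma_T$.

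*Proof.* Replacing $\mu_t$ by $\mu_{\lambda t}$ divides the duration and the information of a plan by $\lambda$, and its tolerance by $\lambda^a$.

For 1), take $\lambda^a=1+\eta_T$ and complete the accelerated plan with a goal pose. Then $I\preceq\lambda I'$ for some $I'\in\mathcal I_T$. By convexity, $I+\eta_TV_T\preceq(\lambda+\eta_T)I''$ for some $I''\in\mathcal I_T$.

For 2), fix $\lambda>1$ and choose $I^*\in\mathcal I_T$ with $\nu^2\operatorname{tr}(I^*)^{-1}\le\lambda\Gamma_T$. Accelerate by $\lambda$ a plan with information $I^*/\lambda+(1-1/\lambda)V_T$, and complete it with a goal pose. By (5), deleting $[0,\eta_TT]$ removes at most $C_p\eta_T^{1-2a}V_T$. For large $T$ the result is a plan of the required kind with $I-\eta_TV_T\succeq I^*/\lambda^2$. Let $\lambda\downarrow1$. ∎

*Proof of Theorem 1.* Give the coordinates of $\theta$ independent priors with density proportional to $\cos^2(\pi\theta_k/(2\log T))$. The Fisher information of the resulting prior on $p'$ is $\pi^2V_T/\log^2T$. By Girsanov's formula, the Fisher information of the data is $\nu^{-2}\mathbb E_{p'}\int_0^TF(g(t),p')\,dt$.

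At a time when $e(g(t),p')\le\varepsilon(t)$, (6) gives
$$e(g(t),p)\le\varepsilon(t)/(1-T^{-\gamma}),\qquad |s(g(t),p')-s(g(t),p)|\le2T^{-\gamma}\varepsilon(t).$$
At all other times, replace $g(t)$ by a goal pose of $p$. Let $\mu_t$ be the law of the modified pose, averaged over the prior. This is a plan for $(1+o(1))\varepsilon$. Call its information $I$.

By (2) and (4), the prior average of $\mathbb E_{p'}\int_0^TF(g(t),p')\,dt$ is at most
$$(1+o(1))I+\Big(o(1)\int_0^T\varepsilon^2dt+C\sup_{U_T}\mathbb E_{p'}\Delta_T\Big)\mathrm{Id}\ \preceq\ (1+o(1))(I+o(1)V_T).$$
The van Trees inequality [16] bounds the Bayes risk from below by the trace of the inverse of the prior information plus the averaged data information. Part 1 of Lemma 3 concludes the proof. ∎

## IV. CONSTRAINED ACTIVE DEPTH ESTIMATION

We now approach $\Gamma_T$ without knowing the scene. The strategy keeps a shrinking set of candidate poses and spreads its views over that set.

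Fix a failure probability $\alpha\in(0,1)$ and a large constant $C_0$. Epoch $j$ is the interval $[t_j,t_{j+1}]$, where
$$t_1=C_0\log^{1/\gamma}(3/\alpha),\qquad N_j=t_j/\log t_j,\qquad t_{j+1}=t_j+N_j.$$
Put $r_j=\varepsilon(t_{j+4})$ and $N_j'=N_j-(6n+1)\sqrt{N_j}$.

During $[0,t_1]$, the camera rests for a time $t_1/4$ at each of three fixed poses with noncollinear centers. Let $\hat p_0$ be the least-squares fit in $\overline P^{\,n}$ to the three averaged images, and set $A_{-1}=A_0=W$. Each epoch $j\ge1$ has four steps.

1. **Eliminate.** Set $A_j=\{g\in A_{j-1}:e(g,\hat p_{j-1})\le(r_{j-1}+r_j)/2\}$.
2. **Design.** Choose a D-optimal design $\mu_j$ on $A_j$ for $\hat p_{j-1}$, with information $\hat I_j$. By Carathéodory's theorem, at most $6n+1$ poses are needed.
3. **Observe.** Visit these poses, allowing a time $\sqrt{N_j}$ for each move. Use a route inside $A_{j-2}$ if the speed limits permit one in that time. Otherwise take a fastest route in $W$ and wait at its end. Rest at each pose $g$ for a time $N_j'\mu_j(\{g\})$ and record the averaged image $\bar{\mathbf y}(g)$.
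4. **Update.** Take one Gauss–Newton step:
$$\hat p_j=\hat p_{j-1}+\hat I_j^{-1}\int J(g,\hat p_{j-1})^\top\big(\bar{\mathbf y}(g)-s(g,\hat p_{j-1})\big)\,d\mu_j.$$

Ties are broken measurably. If a step is undefined, or an estimate leaves the neighborhood fixed in Sec. II, the camera stops and reports an arbitrary point of $P^n$.

Define the scene error and the prediction error by
$$\delta_j=|\hat p_j-p|,\qquad \omega_j=\max_{g\in A_j}|s(g,\hat p_j)-s(g,p)|.$$
Let hats denote values at $\hat p_{j-1}$. By (1), the linearization residual of point $i$ is exactly
$$s_i-\hat s_i-\hat J_i(p_i-\hat p_i)=(1-Z_i/\hat Z_i)(s_i-\hat s_i).$$
On $A_j$ it is therefore at most $C\delta_{j-1}\omega_{j-1}$. The map $f\mapsto\hat I_j^{-1/2}\int\hat J^\top f\,d\mu_j$ has norm one on $L^2(\mu_j)$, so
$$(N_j'\hat I_j)^{1/2}(\hat p_j-p)=\nu\zeta_j+\xi_j,\qquad |\xi_j|\le C\sqrt{N_j}\,\delta_{j-1}\omega_{j-1}. \tag{7}$$
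Given the past, $\zeta_j$ is standard Gaussian and $\xi_j$ is deterministic.

Let $\zeta_0$ be the standardized noise of the three initial images. Set $\ell_j=C\log(t_j/\alpha)$ and $h_j=\sqrt{\ell_j/N_j}$, with $\ell_0=\ell_1$ and $h_0=h_1$. Let $G_j$ be the event that $|\zeta_k|^2\le\ell_k$ for all executed steps $k\le j$. For a suitable constant in $\ell_j$, Gaussian tails and a union bound show that $G=\bigcap_jG_j$ has probability at least $1-\alpha$. The choice of $t_1$ gives
$$\ell_j\le Ct_j^\gamma,\qquad h_j\le Ct_j^{-\gamma}r_j,\qquad h_{j-1}\le2h_j,\qquad r_{j-1}-r_j\ge cr_j/\log t_j. \tag{8}$$

**Lemma 4.** There are constants $C_0,C_1$ with the following property. Let $p\in\mathcal P(\varepsilon(T)/4)$, $j\ge1$ and $t_j\le T$. On $G_{j-1}$,
$$S_p(r_j)\subset A_j\subset S_p(r_{j-1}),\qquad |\xi_j|\le Ct_j^{-\gamma/2}. \tag{9}$$
On $G_j$, we have $\omega_j\le C_1h_j$ and $\delta_j\le C_1h_j/r_j$.

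*Proof.* In this proof $C$ depends on neither $C_0$ nor $C_1$. For large $C_0$ we have $r_0\le1$ and $t_{j+4}\le2t_j$. Hence $r_j\ge\varepsilon(T)/2$ and $p\in\mathcal P(r_j/2)$.

The three initial rays to a point are never all parallel. By (1), (3) and compactness, the three images of $\hat p_0$ and $p$ differ by at least $c\delta_0$. By the least-squares property, they differ by at most twice the norm of the noise. So $\delta_0,\omega_0\le Ch_0$ on $G_0$. Also $S_p(r_0)\subset A_0$.

Assume the error bounds at $j-1$ and the inclusion $S_p(r_{j-1})\subset A_{j-1}$. If $C_0$ is large in terms of $C_1$, then (8) gives $\omega_{j-1}\le(r_{j-1}-r_j)/2$. Since $e$ is 1-Lipschitz in the image, the inclusions in (9) follow. By (7) and (8),
$$|\xi_j|\le CC_1^2t_j^{-\gamma/2}\le1.$$

Put $u=\hat p_j-p$. On $G_j$, (7) gives $|\hat I_j^{1/2}u|\le Ch_j$. Lemma 1 gives $\hat I_j\succeq cr_j^2\mathrm{Id}$, so $\delta_j\le Ch_j/r_j\le Ct_j^{-\gamma}$. In particular, the strategy does not stop. For $g\in A_j$, (1), (2) and Lemma 1 give
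$$|s(g,\hat p_j)-s(g,p)|\le C|J(g,p)u|\le C|J(g,\hat p_{j-1})u|+C\omega_{j-1}\delta_j\le C(1+C_1t_j^{-\gamma})h_j.$$
Choosing first $C_1$ and then $C_0$ closes the induction. ∎

### A. Case: unknown horizon

At time $T$, let $\hat V=\sum N_j'\hat I_j$, where the sum is over completed epochs. The reported estimate $\bar p(T)$ is the projection of $\hat V^{-1}\sum N_j'\hat I_j\hat p_j$ onto $\overline P^{\,n}$.

**Theorem 2.** Under Assumption 1, there is a constant $C$ such that the following holds with $\tau=C\log^C(3/\alpha)$. For every initial pose in $W$, every $T\ge\tau$ and every $p\in\mathcal P(\varepsilon(T)/4)$:

1. $\Delta_T\le\tau+C\log^2T$ on the event $G$, which has probability at least $1-\alpha$;
2. $\mathbb E_p|\bar p(T)-p|^2\le C(\Gamma_T(p)+\alpha)$.

If $p\in\mathcal P(0)$, then $\bar p(T)\to p$ on $G$. If in addition $S_p(0)$ is connected, then on $G$ we have $e(g(t),p)\le\varepsilon(t)$ for all sufficiently large $t$.

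*Proof.* We use the following fact [18, Ch. 4]. In a semialgebraic family of subsets of a fixed ball, two points in the same connected component can be joined within it by a curve of uniformly bounded length.

*Violation time.* For $j\ge3$, (9) gives $A_{j-2}\subset S_p(\varepsilon(t_{j+1}))$. After $t_3$, violations therefore occur only on the fallback routes of step 3. Each lasts at most $C$, and there are $O(\log^2T)$ epochs. This proves 1).

*Accuracy.* On $G_{j-1}$, (2) gives $F(g,\hat p_{j-1})\preceq CF(g,p)+Cr_j^2\mathrm{Id}$ for $g\in A_j$, and the same bound with the two scenes exchanged. Lemma 1 and (9) then give
$$cQ_p(r_j)\preceq\hat I_j\preceq CQ_p(r_{j-1}). \tag{10}$$
Lemma 1 also gives $Q_p(r)\preceq3nQ_p(r')$ for $r\le r'$. We have $r_{j-1}\le\varepsilon(t)$ in epoch $j$, and $r_j\ge\varepsilon(t)$ in epoch $j+4$. Summing (10) yields, on $G$,
$$c(V_T-Ct_5\mathrm{Id})\preceq\hat V\preceq CV_T.$$
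Choose $\tau$ so that $\tau^{1-2a}$ exceeds a large multiple of $t_5$. Then (4) gives $\hat V\asymp V_T$.

Before projection, the estimation error is
$$\hat V^{-1}\sum(N_j'\hat I_j)^{1/2}(\nu\zeta_j+\xi_j).$$
On $G$, the sum of the $\zeta_j$ terms equals the martingale $Y=\nu\sum\mathbf 1_{G_{j-1}}(N_j'\hat I_j)^{1/2}\zeta_j$. The upper bound in (10) gives $\mathbb E|V_T^{-1/2}Y|^2\le C$. For the other terms, Cauchy–Schwarz gives
$$\Big|\hat V^{-1/2}\sum(N_j'\hat I_j)^{1/2}\xi_j\Big|^2\le\sum|\xi_j|^2\le C\sum t_j^{-\gamma}\le C. \tag{11}$$
Hence $G$ contributes at most $C/\lambda_{\min}(V_T)\le C\Gamma_T$ to the risk. Its complement contributes at most $C\alpha$. This proves 2).

*Convergence.* Apply the first inequality of (11) to $\nu\zeta_j+\xi_j$. On $G$ it gives $|\bar p(T)-p|^2\le CT^{2a-1}\sum\ell_j\to0$.

Finally, suppose that $S_p(0)$ is connected. The local minimum values of $e(\cdot,p)$ on $W$ form a countable semialgebraic set, which is therefore finite. Each component of $S_p(r)$ contains a local minimizer, so $S_p(r)$ is connected for small $r$. The moves of epoch $j$ join poses of $A_{j-1}\subset S_p(r_{j-2})\subset A_{j-2}$. For large $j$ they can thus be made inside $A_{j-2}$ in bounded time, and no fallback occurs. ∎

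If $S_p(0)$ is disconnected, the strategy may keep crossing between its components. These crossings are counted in $\Delta_T$.

### B. Case: known horizon

Given a large $T$, take $\alpha=T^{-2}$. Run the strategy through the first epoch $k$ that ends after $T/\log T$, and then freeze the estimate $\hat p_k$. For all later epochs that end by time $T$, compute $A_j$ as in step 1, using $\hat p_k$. Choose their designs jointly, each on at most $6n+1$ poses of $A_j$, to minimize $\operatorname{tr}\hat V^{-1}$, where now
$$\hat V=\sum_{j>k}N_j'I(\mu_j,\hat p_k).$$
Execute them as in step 3 and then rest. Take one Gauss–Newton step from $\hat p_k$ using all these observations, weighted by their durations. Let $\hat p$ be the projection of the result onto $\overline P^{\,n}$.

**Theorem 3.** Under Assumption 1, this strategy, which does not depend on the scene, satisfies for every $p\in\mathcal P(0)$, as $T\to\infty$,
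$$\sup_{p'\in U_T}\mathbb E_{p'}\Delta_T\le C\log^CT,\qquad \sup_{p'\in U_T}\mathbb E_{p'}|\hat p-p'|^2=(1+o(1))\,\Gamma_T(p).$$

*Proof.* Let $p'\in U_T$ be the true scene. The complement of $G_k$ has probability at most $T^{-2}$. It is negligible in both claims, because $\Gamma_T\ge c/T$. On $G_k$, Lemma 4 gives
$$\delta_k\le T^{-\gamma/2},\qquad \omega_k\le CT^{-1/2}\log^{3/2}T\le T^{-\gamma/2}\varepsilon(T).$$
Thus $\omega_k$ is less than half of each remaining gap $r_{j-1}-r_j$. The inclusions (9) for $p'$ persist, and the violation bound follows as in Theorem 2.

The derivation of (7) shows that the error before projection is $\hat V^{-1/2}(\nu\zeta+\xi)$, with $|\xi|\le C\sqrt T\delta_k\omega_k=o(1)$. Its conditional mean square is $(\nu^2+o(1))\operatorname{tr}\hat V^{-1}$.

It remains to exhibit good designs. Let $\eta_T\to0$ slowly enough. The remaining epochs then cover $[\eta_TT,(1-\eta_T)T]$, and by (6),
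$$A_j\supset S_{p'}(r_j)\supset S_p((1-\eta_T)\varepsilon(t))\qquad\text{for $t$ in epoch $j$}.$$
Take the plan from part 2 of Lemma 3, with information $I$. Complete it with a goal pose of $p$ and average it over each epoch. The resulting designs are admissible.

At the poses of this plan, $|s(g,\hat p_k)-s(g,p)|\le2T^{-\gamma/2}\varepsilon(t)$. Also $|\hat p_k-p|\le2T^{-\gamma/2}$ and $N_j'/N_j\to1$. By (2) and (4), these designs give $\hat V\succeq I-o(1)V_T$. The $o(1)$ does not depend on the plan, so we may take $\eta_T$ larger than it. Lemma 3 now gives the upper bound on the risk, and Theorem 1 gives the lower bound. ∎

## V. APPLICATION TO VISUAL SERVOING

Let $\mathcal D=\{s_{des}\}$, where the $n$ desired image points are distinct. Let $p\in\mathcal P(0)$ and use the frame of a goal pose $g^*\in W_0$. The interaction matrix $L$ is defined by $\dot s=L(\mathbf v,\mathbf w)$ at $g^*$. Define symmetric $3\times3$ matrices by
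$$\mathbf v^\top M\mathbf v=\min_{\mathbf w}|L(\mathbf v,\mathbf w)|^2,\qquad H_i=F_i(g^*,p)/|p_i|^2.$$
The matrix $M$ measures the image motion that no rotation can cancel, and $H_i$ measures the parallax of point $i$.

**Theorem 4.** In this setting, under Assumption 1:

1. Suppose that the points are collinear, as they are for $n\le2$. More generally, suppose that there are two goal poses whose centers are not collinear with any $p_i$. Then $\Gamma_T\asymp_p1/T$.
2. Suppose that $g^*$ is the only goal pose in $W$. Then there are an integer $m\ge1$ and a constant $\kappa\in(0,\infty)$ with
$$\Gamma_T=(1+o(1))\,\frac{\kappa\,\nu^2}{\int_0^T\varepsilon(t)^{2/m}dt}.$$
Moreover, $m=1$ if and only if $\operatorname{rank}L=6$, and in that case
$$\kappa=\min\Big\{\sum_{i=1}^n\frac1{\operatorname{tr}(H_iX)}:\ X\succeq0,\ \operatorname{tr}(MX)\le1\Big\}. \tag{12}$$

*Proof.* For collinear points, rotate the camera slightly about a line that contains the points but not its center. The image and the distances to the points are unchanged, so this gives a second goal pose of the stated kind. By (3), sharing the time between two such poses gives $I\succeq c_pT\,\mathrm{Id}$. Every plan has $I\preceq CT\,\mathrm{Id}$, which proves 1).

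For 2), compactness shows that $S_p(r)$ shrinks to $g^*$ as $r\to0$. We claim that, for some $m$, its set of camera centers divided by $r^{1/m}$ converges in Hausdorff distance to a symmetric compact set $K$. If $\operatorname{rank}L=6$, linearization proves this with $m=1$ and $K=\{x:x^\top Mx\le1\}$.

Suppose that $\operatorname{rank}L<6$. A kernel vector satisfies $\mathbf v+\mathbf w\times p_i=k_ip_i$ for some scalars $k_i$. Hence
$$(k_ip_i-k_lp_l)^\top(p_i-p_l)=0.$$
Since the goal is unique, some three points are noncollinear. Their three equations are nonzero and each omits a different unknown, so they have rank at least two (compare [19, Lemma 5]). A rigid velocity is determined by its values at these points. The kernel is therefore spanned by one vector $(\mathbf v_0,\mathbf w_0)$.

Furthermore, $\mathbf v_0\times p_i\ne0$ for every $i$. Otherwise the kernel equation forces $\mathbf w_0\times p_i=0$. For $l\ne i$, the vector $\mathbf w_0\times p_l$ is then orthogonal to both $p_l$ and $\mathbf v_0$, so it vanishes. As the rays are distinct, $\mathbf w_0=0$ and then $\mathbf v_0=0$, a contradiction.

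Take analytic coordinates $(z_0,z)$ near $g^*$, where $z_0$ runs along the kernel and $z$ is the component of $s-s_{des}$ in the range of $L$. The orthogonal component equals $f(z_0)+O(|z|(|z_0|+|z|))$, with $f$ analytic and $f(0)=f'(0)=0$. By uniqueness, $f$ has a leading term $f_mz_0^m$ with $m\ge2$. Thus
$$e^2=(1+o(1))(|z|^2+|f_m|^2z_0^{2m}),\qquad \mathbf c=z_0\mathbf v_0+O(z_0^2+|z|).$$
The claim follows with $K=\{x\mathbf v_0:|x|\le|f_m|^{-1/m}\}$.

In both cases, set
$$\mathcal X=\operatorname{conv}\{xx^\top:x\in K\},\qquad \kappa=\min_{X\in\mathcal X}\sum_i1/\operatorname{tr}(H_iX).$$
This is finite because $K$ lies along no ray. For $m=1$ it is (12).

Put $\beta_T=\int_0^T\varepsilon^{2/m}dt$ and $u_i=p_i/|p_i|$. Since $J_i(p_i-\mathbf c)=0$, we have $J_iu_i=J_i\mathbf c/|p_i|$. Uniformly over plans, there is therefore an $X\in\mathcal X$ with
$$u_i^\top I_iu_i=\beta_T(\operatorname{tr}(H_iX)+o(1))\qquad\text{for all }i.$$
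The inequality $\operatorname{tr}I_i^{-1}\ge1/(u_i^\top I_iu_i)$ gives the lower bound on $\Gamma_T$.

For the upper bound, write an optimal $X$ as the second moment of a finitely supported symmetric distribution on $K$. Choose poses in $S_p(\varepsilon(t))$ whose rescaled centers converge to its support. The block of $I_i/T$ on $u_i^\perp$ has a positive definite limit. By symmetry, the mixed entries of $I_i$ are $o(\int_0^T\varepsilon^{1/m}dt)=o(\sqrt{T\beta_T})$. Since $\beta_T=o(T)$, block inversion gives $\beta_T\operatorname{tr}I_i^{-1}\to1/\operatorname{tr}(H_iX)$. ∎

For three noncollinear points, $L$ loses rank on the danger cylinder [19]. Theorem 4 shows that such singular goals improve the achievable estimation rate.

At a nonsingular goal, the obstruction already appears for a single depth, with any decay of the image error and a known goal pose.

**Proposition 1.** Suppose that $g^*$ is the only goal pose and $\operatorname{rank}L=6$. For every strategy and every $T$, there is a scene $p'$, obtained by moving $p_1$ along its ray from $g^*$, such that
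$$\max_{\tilde p\in\{p,p'\}}\mathbb E_{\tilde p}\big(\hat Z_1-Z_1(g^*,\tilde p)\big)^2\ \ge\ \frac{c_p}{1+\mathbb E_p\int_0^Te(g(t),p)^2dt}.$$

*Proof.* By the rank condition and compactness, $|\mathbf c|\le C_pe(g,p)$ on $W$. By (1), moving $p_1$ by $\theta u_1$ changes the image by at most $C_p|\theta|e(g,p)$. The relative entropy between the two laws is thus at most $C_p\theta^2\mathbb E_p\int_0^Te^2dt$. Take $\theta^2$ to be a small multiple of $(1+\mathbb E_p\int_0^Te^2dt)^{-1}$. Pinsker's inequality bounds the total variation distance by $1/2$, and Le Cam's two-point bound [20, Ch. 2] gives the claim. ∎

**Example.** Consider a square parallel to the image plane at depth $Z$, with desired features $(\pm\phi,\pm\phi)$. The four points determine a homography, so the goal pose is unique. The quadratic form $|L(\mathbf v,\mathbf w)|^2$ separates into terms in $(v_x,w_y)$, $(v_y,w_x)$, $v_z$ and $w_z$. The first is
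$$4\big[(v_x/Z+(1+\phi^2)w_y)^2+\phi^4w_y^2\big].$$
Minimizing over $\mathbf w$ gives
$$M=\operatorname{diag}(M_1,M_1,8\phi^2/Z^2),\qquad M_1=\frac{4\phi^4}{Z^2((1+\phi^2)^2+\phi^4)}.$$
By symmetry and convexity we may take $X=\operatorname{diag}(X_1,X_1,X_3)$ in (12). Then
$$\operatorname{tr}(H_iX)=\frac{2(X_1+\phi^2X_3)}{Z^4(1+2\phi^2)}.$$
The optimum has $X_3=0$ and
$$\kappa=\frac{16Z^2(1+2\phi^2)\,\phi^4}{(1+\phi^2)^2+\phi^4}.$$
To first order, optimal views lie on a circle of radius $\varepsilon(t)/\sqrt{M_1}$ and are tilted toward the target. They exploit the near cancellation of translation and rotation that hampers SfM with unknown motion [21].

The stability theorem of [9] requires $yw_x-xw_y\le0$ for a feature $(x,y)$. Imposed on all four features, this forces $w_x=w_y=0$. For plans that keep the direction of the goal's optical axis, the same calculation gives $\kappa_0=16Z^2(1+2\phi^2)$. The ratio is
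$$\kappa_0/\kappa=1+(1+\phi^{-2})^2,$$
which equals $10202$ at $\phi=0.1$. For this target, forbidding the tilt multiplies the asymptotic root mean squared error bound by about 100.

## VI. CONCLUSIONS

With known motion, white Gaussian image noise, visible points and a fixed reachable target, we determined the asymptotic local minimax error of active reconstruction under a tolerance $\varepsilon_0t^{-a}$, $0<a<1/2$. It equals the bound of a planner that knows the scene, for any number of points. The compatibility of tracking and estimation found in [9] for one feature holds, at the level of rates, for two. It fails whenever the desired image determines the pose.

The speed limits affect only lower-order terms, and the leading term is set by the parallax available within the tolerance. Our strategy requires global optimization over sets of poses. We have neither bounded its computational cost nor tested it experimentally. Uncertain camera motion and time-varying targets remain open.

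## REFERENCES

[1] R. Hartley and A. Zisserman, *Multiple View Geometry in Computer Vision*, 2nd ed., Cambridge Univ. Press, 2003.

[2] A. De Luca, G. Oriolo, and P. Robuffo Giordano, "Feature depth observation for image-based visual servoing: Theory and experiments," *Int. J. Robot. Res.*, 2008.

[3] G. Rotithor, D. Trombetta, R. Kamalapurkar, and A. Dani, "Extension of full and reduced order observers for image-based depth estimation using concurrent learning," arXiv:2008.04809.

[4] B. Yi, C. Jin, and I. R. Manchester, "Globally convergent visual-feature range estimation with biased inertial measurements," arXiv:2112.12325.

[5] F. Chaumette, S. Boukir, P. Bouthemy, and D. Juvin, "Structure from controlled motion," *IEEE Trans. Pattern Anal. Mach. Intell.*, 1996.

[6] R. Spica, P. Robuffo Giordano, and F. Chaumette, "Active structure from motion: Application to point, sphere, and cylinder," *IEEE Trans. Robot.*, 2014.

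[7] R. Spica, P. Robuffo Giordano, and F. Chaumette, "Coupling active depth estimation and visual servoing via a large projection operator," *Int. J. Robot. Res.*, 2017.

[8] T. E. Ogri, M. Qureshi, Z. I. Bell, K. Waters, and R. Kamalapurkar, "An adaptive optimal control approach to monocular depth observability maximization," arXiv:2401.09658.

[9] R. T. Rodrigues, P. Miraldo, D. V. Dimarogonas, and A. P. Aguiar, "Active depth estimation: Stability analysis and its applications," arXiv:2003.07137.

[10] T. L. Lai and H. Robbins, "Adaptive design and stochastic approximation," *Ann. Statist.*, 1979.

[11] X. Bombois, G. Scorletti, M. Gevers, P. Van den Hof, and R. Hildebrand, "Least costly identification experiment for control," *Automatica*, 2006.

[12] D. Simchi-Levi and C. Wang, "Multi-armed bandit experimental design: Online decision-making and adaptive inference," *AISTATS*, 2023.

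[13] T. Lattimore and C. Szepesvári, *Bandit Algorithms*, Cambridge Univ. Press, 2020.

[14] J. Kiefer and J. Wolfowitz, "The equivalence of two extremum problems," *Canad. J. Math.*, 1960.

[15] H. Chernoff, "Locally optimal designs for estimating parameters," *Ann. Math. Statist.*, 1953.

[16] R. D. Gill and B. Y. Levit, "Applications of the van Trees inequality: A Bayesian Cramér–Rao bound," *Bernoulli*, 1995.

[17] J. Bochnak, M. Coste, and M.-F. Roy, *Real Algebraic Geometry*, Springer, 1998.

[18] Y. Yomdin and G. Comte, *Tame Geometry with Application in Smooth Analysis*, Springer, 2004.

[19] X. Sun, Z. Li, and N. Li, "Geometric stratification for singular configurations of the P3P problem via local dual space," arXiv:2602.12525.

[20] A. B. Tsybakov, *Introduction to Nonparametric Estimation*, Springer, 2009.

[21] G. Adiv, "Inherent ambiguities in recovering 3-D motion and structure from a noisy flow field," *IEEE Trans. Pattern Anal. Mach. Intell.*, 1989.
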